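# The Price of Limited Lookahead in Electric Vehicle Recharging

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple recharging rules for electric vehicles look only a short distance ahead and ignore the driver's costs. We determine what each restriction loses in the fixed-path model of Sweda, Dolinskaya, and Klabjan, where stations are identical, each stop costs $s>0$, and overcharging has a continuous convex cost. Suppose that the driver sees a distance $L$ ahead and that every stretch of two battery ranges contains at most $2m+1$ nodes, where $m\ge2$. For every overcharging cost that is not identically zero, the least worst-case excess cost of a deterministic rule on long trips is $(1-1/m+o(1))s$ per distance $L$, as $L\to\infty$. Randomization halves the leading term. That term does not depend on the size or shape of the overcharging cost, although the loss is zero when this cost is absent. We also find the exact asymptotic worst-case ratio, over all costs, of the heuristic that avoids overcharging, and prove that no rule that ignores the costs does better. Finally, we refute a guarantee stated for the heuristic that minimizes stops.

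**Keywords:** electric vehicles; recharging policies; online algorithms; lookahead; lower bounds

## 1 Introduction

The driver of an electric vehicle (EV) faces a tradeoff at every stop. Filling the battery postpones the next stop, but the last part of the charge is slow and wears the battery. Sweda, Dolinskaya, and Klabjan (2017), hereafter SDK, model this tradeoff along a fixed path by a stopping cost and a convex *overcharging* cost, which applies above a fraction $\alpha$ of capacity.

Besides an exact algorithm, SDK study two rules that a driver could follow unaided. Heuristic 1 goes as far as it can without overcharging, and Heuristic 2 goes as far as the battery allows. For the first, they bound the ratio to the optimal cost by about $2/\alpha$. For the second, they state a bound that tends to 1 on long trips when the overcharging cost is linear and stops are expensive. Neither heuristic looks beyond one battery range, and neither uses the cost parameters.

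This paper asks how far such guarantees can be improved by *any* rule with limited information. Without overcharging, a view of one battery range is enough, since driving to the furthest reachable station is then optimal. One might expect a small overcharging cost to cause a proportionally small loss. We show that, for long lookaheads, every nonzero overcharging cost causes the same worst-case loss to leading order.

The main contributions, all for identical stations and deterministic travel costs, are: *(i)* a lower bound on the loss of every deterministic or randomized rule with lookahead $L$, for every nonzero continuous convex overcharging cost; *(ii)* rules that match its leading constant as $L\to\infty$, at each station density; *(iii)* the exact asymptotic worst-case ratio of Heuristic 1, which is best possible among rules that ignore the costs; and *(iv)* a counterexample to the bound for Heuristic 2, together with a proof that no rule with bounded lookahead can satisfy that bound.

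Section 2 reviews related work, and Section 3 describes the model. Section 4 gives the rules and Section 5 the matching lower bounds. Section 6 treats the two heuristics, and Section 7 concludes. Proofs appear in Appendix A1.

## 2 Literature review

Khuller et al. (2007) and Lin et al. (2007) solve refueling problems along a known path. SDK add stopping and overcharging costs and show that some optimal policy recharges only when the battery is empty. The problem is then a least-weight subsequence problem of the kind that Wilber (1988) solves in linear time. The lasting advantage of the heuristics is therefore that they need less information. Theorems 5 and 6 of SDK, which bound their cost ratios, are the closest earlier results. (Theorem numbers refer to the authors' manuscript.) We know of no earlier lower bound for general rules in this model.

Limited information has been studied in lot sizing. Axsäter (1985) and van den Heuvel and Wagelmans (2010) prove that broad classes of online heuristics have worst-case ratio at least 2. Ahlroth et al. (2010) study the benefit of lookahead in lot sizing, and Imreh and Németh (2007) do so for data acknowledgement. In those models a fixed cost is balanced against holding or delay costs, whereas here it is balanced against a convex charging cost under a storage limit.

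Christou et al. (2026) study online batching with lookahead $L$. For unbounded batches they place the best ratio between $1+\Omega(L^{-2})$ and $1+O(L^{-1})$, and for bounded batches they show that it stays away from 1. Two devices used below also appear in their work: solving successive windows optimally, and hiding the consequence of a choice behind a fully loaded stretch longer than the lookahead. Sharp constants require two further ingredients. One is a construction that turns any overcharging cost into $m$ choices whose costs are evenly spaced. The other is a symmetry in the cost of correcting a wrong choice. For randomized rules we use the minimax theorem of von Neumann (1928) and the averaging argument of Yao (1977).

## 3 Vehicle recharging problem with limited lookahead

Write $Q$ for the battery capacity and measure distance in units of charge. A path is a finite set of nodes in $[0,H]$ that includes the origin $0$ and the destination $H$, with consecutive nodes at most $Q$ apart. Every node except $H$ has a charging station. The vehicle starts empty, and its charge must stay in $[0,Q]$.

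Fix $s>0$, $\gamma\ge0$, and $0<\alpha<1$. Let $f$ be continuous, convex, and nondecreasing on $[0,(1-\alpha)Q]$ with $f(0)=0$, and put $g(x)=f((x-\alpha Q)^+)$. As in SDK, recharging $r$ from charge level $q$ costs

$$c(r,q)=sI_{\{r>0\}}+\gamma r+g(q+r)-g(q).$$

We denote the optimal cost of a path by $C^*$.

**Definition 1** *A **rule with lookahead** $L\ge Q$ chooses a feasible recharging amount at each node $x$. It knows the model parameters, the nodes in $[0,x+L]$, and whether the destination is among them. A randomized rule may also use random bits, which are drawn after the path is fixed.*

A rule need not arrive empty, and it may revise its plans at any node. We write $C$ for its expected cost.

**Definition 2** *A path has **density at most** $m$ if every interval $(x,x+2Q]$ contains at most $2m+1$ nodes.*

Thus $m$ is the number of nodes per battery range, averaged over two ranges and rounded down. We use $m=\infty$ for unrestricted paths, with $1/\infty=0$.

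Let $\Delta_{\rm det}(L,m)$ be the infimum of the numbers $\beta$ such that some deterministic rule with lookahead $L$ satisfies

$$C\le C^*+\beta H+b$$

on all paths of density at most $m$, for a constant $b$ independent of the path. Define $\rho_{\rm det}(L,m)$ in the same way from $C\le\rho C^*+b$. Define $\Delta_{\rm rand}$ and $\rho_{\rm rand}$ by allowing randomized rules.

### 3.1 Properties of recharging policies

A *stop sequence* is an increasing sequence of nodes in which consecutive terms are at most $Q$ apart. The stretch between consecutive terms is a *leg*. A leg of length $\ell$ costs $s+g(\ell)$, and the cost of a sequence is the sum over its legs. Since $g$ is convex and $g(0)=0$,

$$g(x)+g(y)\le g(x+y)\qquad(x,y\ge0,\ x+y\le Q).\tag{1}$$

The first lemma is the empty-arrival property of SDK in the form that we need.

**Lemma 1** *A policy that recharges exactly at $0=x_0<\dots<x_{\xi-1}$ costs at least $\gamma H$ plus the cost of the stop sequence $x_0,\dots,x_{\xi-1},H$. Equality holds if it arrives empty at each of these nodes.*

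*Proof.* See Appendix A1. ■

For nodes $x<y$, let $d(x,y)$ be the least cost of a stop sequence from $x$ to $y$. Then $C^*=\gamma H+d(0,H)$. The next lemma bounds the cost of insisting on a particular stop.

**Lemma 2** *For nodes $x<y<z$,*

$$d(x,z)\le d(x,y)+d(y,z)\le d(x,z)+s.$$

*Proof.* See Appendix A1. ■

## 4 Solution methods

Both rules in this section repeatedly choose a distant visible node and drive to it optimally. A vehicle that is empty at $a$ and chooses $y$ loses

$$\operatorname{loss}(a,y)=d(a,y)+d(y,H)-d(a,H).$$

This quantity is at most $s$ by Lemma 2, but its value depends on the unseen part of the path.

### 4.1 A rule for long lookaheads

Let $Y$ be the set of nodes in a window $(X,X+Q]$, where $a\le X$ and $X+Q<H$. This set is nonempty. For $y,z\in Y$, define

$$e(y,z)=\begin{cases}d(y,z),&y<z\\0,&y=z\\s-d(z,y),&y>z,\end{cases}\qquad M(y,z)=d(a,y)+e(y,z)-d(a,z).$$

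The matrix $M$ depends only on the nodes up to $X+Q$. Its entry $M(y,z)$ bounds the loss from choosing $y$ when $z$ would have been right.

**Lemma 3** *Let $v=|Y|$.*

*(i) There is a $z\in Y$ such that $\operatorname{loss}(a,y)\le M(y,z)$ for all $y\in Y$.*

*(ii) There is a $y\in Y$ such that $M(y,z)\le(1-1/v)s$ for all $z\in Y$.*

*(iii) There is a distribution $\mu$ on $Y$ such that $\sum_y\mu_yM(y,z)\le\frac12(1-1/v)s$ for all $z\in Y$.*

*Proof.* See Appendix A1. ■

The node in (ii) is found by scanning $M$, and the distribution in (iii) by linear programming.

**Algorithm 1** Recharging with lookahead $L>2Q$

```
Initialize: a = 0
1: while the destination lies beyond a + L do
2:   let Y be the smaller of the node sets in
       (a + L - 2Q, a + L - Q] and (a + L - Q, a + L]
3:   choose y by Lemma 3(ii), or draw y by Lemma 3(iii)
4:   follow a cheapest stop sequence from a to y, always arriving empty
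5:   a = y
6: end while
7: follow a cheapest stop sequence from a to H, always arriving empty
```

**Theorem 1** *Let $L>2Q$. On every path of density at most $m\le\infty$, the deterministic version of Algorithm 1 satisfies*

$$C-C^*\le\Big(1-\frac1m\Big)\frac{sH}{L-2Q}.$$

*The randomized version satisfies the same bound with the right side halved.*

*Proof.* See Appendix A1. ■

### 4.2 A rule for any lookahead

A simpler choice of $y$ also covers short lookaheads.

**Theorem 2** *Let $L\ge Q$, and replace lines 2–3 of Algorithm 1 by taking $y$ to be the last node in $(a,a+L]$. Then on every path,*

$$C\le\Big(1+\frac1{\lfloor L/Q\rfloor}\Big)C^*.$$

*Proof.* See Appendix A1. ■

In particular, a driver who knows the costs and sees one battery range can guarantee ratio 2.

## 5 Lower bounds

In this section $f$ is not identically zero. Put

$$D=g(Q)-2g(Q/2),\qquad\kappa=\lceil s/D\rceil,\qquad A=s+g(Q).$$

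Here $D>0$. Indeed, $g(Q)>0$; if $\alpha\ge1/2$ then $g(Q/2)=0$, and otherwise convexity gives $g(Q/2)\le g(Q)\frac{1/2-\alpha}{1-\alpha}<g(Q)/2$.

### 5.1 A family of hard paths

The paths consist of tight clusters of $m$ stations, about one battery range apart. Stations with the same offset in successive clusters form a *lane*. A full battery lets the vehicle keep its lane or drop to a lower one, but moving to a higher lane takes an extra stop.

An additional station between two clusters, called a *relay*, provides such a stop at a discount, because splitting a full leg saves overcharging cost. We accumulate these discounts until the costs of reaching the $m$ lanes are spaced $s/m$ apart. The lane that is needed is revealed only after the driver has chosen one.

Fix an integer $m\ge2$ and a lookahead $L\ge Q$. For $j=1,\dots,m$, let

$$\delta_j=\frac{(m+1-j)s}{m\kappa}\in(0,D].$$

The continuous function $g(Q)-g(\eta)-g(Q-\eta)$ equals $0$ at $\eta=0$ and $D$ at $\eta=Q/2$. We can therefore choose $\eta_j\in(0,Q/2]$ such that

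$$[s+g(\eta_j)]+[s+g(Q-\eta_j)]=A+s-\delta_j.\tag{2}$$

Number the lanes $i=1-m,\dots,m\kappa$. Write $i=(r-1)m+j$, with $0\le r\le\kappa$ and $1\le j\le m$, and set

$$j(i)=j,\qquad w_i=r(s-\delta_j).$$

Finally, let

$$T=3m\kappa,\qquad B=T+\lfloor L/Q\rfloor+1,\qquad\tau_t=\min\{\lfloor t/3\rfloor,m\kappa\}.$$

**Definition 3** *For $\varepsilon>0$ and $J\in\{1,\dots,m\}$, a **block of type** $J$ has the following nodes:*

- *cluster $0$, the single node $0$, in lane $0$;*
- *cluster $t$ for $1\le t<B$, with a node $tQ+i\varepsilon$ in each lane $i$ satisfying $\tau_t-m<i\le\tau_t$;*
- *cluster $B$, the single node $BQ+i\varepsilon$ in lane $i=(\kappa-1)m+J$;*
- *relay $i$ for $1\le i\le m\kappa$, at $(3i-1)Q+\eta_{j(i)}$.*

Only the last node depends on $J$. We join blocks by identifying the last node of each with the first node of the next. A *crossing* is a stop sequence from the first node of a block to its last.

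**Lemma 4** *For every $\zeta>0$ and all sufficiently small $\varepsilon>0$, the following hold.*

*(i) Any concatenation of blocks is a path of density at most $m$, and every stop sequence from its origin to its destination meets every cluster.*

*(ii) A cheapest crossing of a block costs at most $BA+\kappa s+\zeta$.*

*(iii) In a block of type $J$, consider a crossing whose last stop in cluster $T$ is in lane $(\kappa-1)m+j$. Its cost exceeds that of a cheapest crossing by at least*

$$\frac sm\big((j-J)\bmod m\big)-2\zeta.$$

*Proof.* See Appendix A1. ■

### 5.2 The price of limited lookahead

Define the cost per unit distance of a full leg and of a best leg by

$$\lambda_Q=\gamma+\frac{s+g(Q)}Q,\qquad\lambda^*=\gamma+\min_{0<\ell\le Q}\frac{s+g(\ell)}\ell.$$

**Theorem 3** *Suppose that $f$ is not identically zero, $L\ge Q$, and $2\le m<\infty$. Let $0<\sigma<(1-1/m)s$. For every deterministic rule with lookahead $L$, there are arbitrarily long paths of density at most $m$ on which*

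$$C-C^*\ge\sigma\max\Big\{\frac H{BQ},\ \frac{C^*}{BQ\lambda_Q+\kappa s}\Big\}.$$

*The same holds for every randomized rule when $\sigma<\frac12(1-1/m)s$.*

*Proof.* See Appendix A1. ■

For a given number of blocks, all paths in the proof have equally many nodes, and corresponding gaps differ by less than $m\varepsilon$. The theorem therefore holds even if the driver also has a map giving every gap of the trip to within a fixed positive tolerance.

Theorems 1 and 3 combine to give the main result.

**Theorem 4** *Suppose that $f$ is not identically zero and $2\le m\le\infty$. Let $L\to\infty$ with the other parameters fixed.*

*(i) We have*

$$\Delta_{\rm det}(L,m)=\Big(1-\frac1m+o(1)\Big)\frac sL,\qquad\Delta_{\rm rand}(L,m)=\Big(1-\frac1m+o(1)\Big)\frac s{2L}.$$

*The $o(1)$ terms are $O(1/L)$ for finite $m$ and $O(1/\sqrt L)$ for $m=\infty$.*

*(ii) We have*

$$\Big(1-\frac1m\Big)\frac s{\lambda_Q}-o(1)\le L\big(\rho_{\rm det}(L,m)-1\big)\le\Big(1-\frac1m\Big)\frac s{\lambda^*}+o(1),$$

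*and the same holds for $\rho_{\rm rand}$ with both bounds halved. If $f(x)=kx$ and $s/k\ge\alpha Q$, then $\lambda^*=\lambda_Q$ and the bounds agree.*

*Proof.* See Appendix A1. ■

The leading terms in (i) do not involve $f$, $\alpha$, or $\gamma$. Those parameters affect only how large $L$ must be before the leading terms dominate. Taking $m=\infty$, $\gamma=0$, and $k$ small in (ii) makes $s/\lambda_Q$ arbitrarily close to $Q$. Thus the guarantee $1+(1+o(1))Q/L$ of Theorem 2 is the best deterministic ratio that holds for all costs.

## 6 Heuristic solution methods

### 6.1 Heuristic 1: Avoid overcharging

Heuristic 1 charges just enough to reach the furthest node within $\alpha Q$, or the next node if there is none. Theorem 5 of SDK bounds its ratio by $2/\alpha+Q/H$. To state the exact asymptotic value, write $1/\alpha=p+\theta$, with $p\ge1$ an integer and $0<\theta\le1$, and put

$$\nu=\lfloor1/\theta\rfloor,\qquad\Phi(\alpha)=2p+\frac1\nu.$$

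Call a rule *cost-blind* if it may use $Q$, $\alpha$, the whole path, and random bits, but not $s$, $\gamma$, or $f$.

**Theorem 5** *Heuristic 1 satisfies $C\le\Phi(\alpha)C^*+s$ for all paths and costs. Conversely, suppose that a cost-blind rule satisfies $C\le\rho C^*+bs$ for all paths and costs, where $\rho$ and $b$ depend only on $Q$ and $\alpha$. Then $\rho\ge\Phi(\alpha)$.*

*Proof.* See Appendix A1. ■

Since $\nu>1/(2\theta)$, we have $2<\Phi(\alpha)<2/\alpha$ for every $\alpha$. At $\alpha=0.8$, the exact value is $2.25$, compared with the earlier bound of $2.5$. By Theorem 2, knowing the costs and one battery range of road gives a better worst-case ratio than knowing the whole road without the costs.

### 6.2 Heuristic 2: Minimize number of stops

Heuristic 2 charges just enough to reach the furthest node within $Q$. Suppose that $\gamma=0$, $f(x)=kx$, $s/k\ge\alpha Q$, and $H>\lceil H/Q\rceil\alpha Q$. The third case of Theorem 6 of SDK states that then

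$$C/C^*\le1+\alpha Q/H.\tag{3}$$

This bound is false. Take $Q=100$, $\alpha=0.8$, $k=1$, and $s=80$. Place nodes at $160t$, $160t+80$, and $160t+100$ for $t=0,\dots,N-1$, and let $H=160N$. Heuristic 2 alternates legs of lengths $100$ and $60$ and pays $180N$. Using legs of length $80$ costs $160N$, so the ratio is at least $9/8$. For $N\ge5$ the hypotheses hold, but (3) gives at most $1.1$.

The difficulty in the original proof is a step that replaces the optimal number of stops by $\lceil H/Q\rceil$ in a numerator, which can decrease that numerator.

No other rule with bounded lookahead satisfies (3) either. For every $\alpha$ and every $k>0$, Theorem 3 gives arbitrarily long paths on which the ratio stays above a constant greater than 1.

## 7 Conclusions and future work

For identical stations and any nonzero continuous convex overcharging cost, a long but finite lookahead costs asymptotically one stop per lookahead distance in the worst case. Randomization halves this loss, and limiting the density to $m$ multiplies it by $1-1/m$. Ignoring the cost parameters has the exact asymptotic worst-case ratio $\Phi(\alpha)$.

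Several questions remain. Our bounds do not meet for short lookaheads such as $L=Q$. When $\lambda^*<\lambda_Q$, we determine the leading constant of the additive loss, but only the order of the excess ratio. The hard paths also use closely spaced stations and legs that exhaust the battery, so they do not describe typical roads. It would be useful to know the sharp constants under a minimum station spacing or with random station locations.

## Appendix A1: Supplemental proofs

### Proof of Lemma 1

Put $x_\xi=H$ and $\ell_j=x_{j+1}-x_j$. Let $q_j$ be the charge on arrival at $x_j$, so that $q_0=0$. The vehicle leaves $x_j$ with charge $\ell_j+q_{j+1}\le Q$. Its total cost is

$$\xi s+\gamma(H+q_\xi)+\sum_{j=0}^{\xi-1}\big[g(\ell_j+q_{j+1})-g(q_j)\big].$$

By (1) and telescoping, the sum is at least $\sum_jg(\ell_j)+g(q_\xi)$. This gives the inequality, with equality when every $q_j$ is zero.

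### Proof of Lemma 2

Joining two stop sequences gives the first inequality. For the second, take a cheapest sequence from $x$ to $z$ and insert $y$ if it is absent. This splits one leg into two. It adds one stopping cost and, by (1), does not increase the overcharging cost.

### Proof of Lemma 3

*(i)* Let $z$ be the first node beyond $X$ in a cheapest sequence from $a$ to $H$. Then $z\in Y$ and $d(a,H)=d(a,z)+d(z,H)$. For every $y\in Y$,

$$d(y,H)\le e(y,z)+d(z,H).$$

This is the first inequality of Lemma 2 when $y<z$, the second when $y>z$, and an equality when $y=z$. Part (i) follows.

*(ii)* For distinct $y,z\in Y$, the definitions give

$$M(y,z)+M(z,y)=s.\tag{4}$$

For $x<y<z$ in $Y$,

$$M(x,y)+M(y,z)+M(z,x)=d(x,y)+d(y,z)+s-d(x,z),$$

which lies in $[s,2s]$ by Lemma 2. By (4), the oppositely directed triangle has weight $3s$ minus this amount, so its weight also lies in $[s,2s]$. Hence any three distinct nodes, in any order, satisfy

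$$M(x,y)+M(y,z)\ge s-M(z,x)=M(x,z).$$

Applying this inequality repeatedly shortens any directed cycle on distinct nodes to a cycle on two nodes without increasing its weight. By (4), every such cycle has weight at least $s$.

Suppose that (ii) fails. Then each $y$ has a node $\phi(y)$ with $M(y,\phi(y))>(1-1/v)s$. Since $M(y,y)=0$, we have $\phi(y)\ne y$, and (4) gives $M(\phi(y),y)<s/v$. Iterating $\phi$ produces a cycle with between $2$ and $v$ nodes. Its reversal has weight less than $s$, a contradiction.

*(iii)* For any distribution $\pi$ on $Y$, equation (4) and the zero diagonal give

$$\pi^{\mathsf T}M\pi=\frac s2\Big(1-\sum_y\pi_y^2\Big)\le\frac s2\Big(1-\frac1v\Big).$$

By the minimax theorem,

$$\min_\mu\max_\pi\mu^{\mathsf T}M\pi=\max_\pi\min_\mu\mu^{\mathsf T}M\pi\le\max_\pi\pi^{\mathsf T}M\pi\le\frac s2\Big(1-\frac1v\Big).$$

### Proof of Lemma 4

**Lane costs.** The definition of $w_i$ gives

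$$w_i-w_{i-m}=s-\delta_{j(i)}\le s\quad(i\ge1),\qquad w_{(\kappa-1)m+j}=(\kappa-1)s+\frac{(j-1)s}m.\tag{5}$$

Moreover, $w_i$ is nondecreasing in $i$. For fixed $r$, this holds because $\delta_j$ decreases with $j$. Passing from $(r,m)$ to $(r+1,1)$, where $r+1\le\kappa$, changes $w$ by

$$s\Big(1-\frac{r+1}\kappa+\frac r{m\kappa}\Big)\ge0.$$

**Possible moves.** Take $2m\kappa\varepsilon<\min_j\eta_j$. Every lane offset has absolute value at most $m\kappa\varepsilon$. Consequently:

- nonconsecutive clusters are more than $Q$ apart, also across block boundaries;
- relay $i$ lies between clusters $3i-1$ and $3i$, is within $Q$ of all their nodes, and is more than $Q$ from every other cluster;
- distinct relays are more than $2Q$ apart.

No leg can therefore pass over an entire cluster. A crossing consists of moves of three kinds. We assign to each a *nominal cost*, which is the limit of its cost as $\varepsilon\to0$.

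1. A *hop* goes to a higher lane in the same cluster. Its nominal cost is $s$.
2. A *full leg* goes from lane $i$ of one cluster to lane $i'$ of the next. Its length is $Q+(i'-i)\varepsilon$, so it is feasible exactly when $i'\le i$. Its nominal cost is $A$.
3. A *relay move* consists of two legs through relay $i$. It goes from any lane of cluster $3i-1$ to any lane of cluster $3i$. By (2) and (5), its nominal cost is $A+w_i-w_{i-m}$.

The number of nodes in a block does not depend on $\varepsilon$, and $g$ is continuous. For small $\varepsilon$, the true and nominal costs of every crossing thus differ by at most $\zeta$.

**A cheap crossing.** Take a full leg from the first node to lane $J-m\le0$ of cluster 1. Use relays $J,J+m,\dots,J+(\kappa-1)m$, moving from lane $i-m$ to lane $i$ at relay $i$, and otherwise keep the current lane. This is possible because lane $i-m$ is present until cluster $3i-1$ and lane $i$ is present from cluster $3i$. The crossing ends in lane $(\kappa-1)m+J$, and its nominal cost is

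$$BA+(\kappa-1)s+\frac{(J-1)s}m.\tag{6}$$

This proves (ii). It also shows that consecutive nodes are at most $Q$ apart.

**Other crossings.** Give the node in lane $i$ of cluster $t$ the potential $tA+w_i$. The nominal cost of every move is at least the increase in potential:

- A hop rises by fewer than $m$ lanes, so it increases $w$ by at most $s$, by monotonicity and (5).
- A full leg does not increase $w$.
- A move through relay $i$ starts in a lane at least $i-m$ and ends in a lane at most $i$.

The first node has potential zero. Reaching lane $(\kappa-1)m+j$ of cluster $T$ therefore has nominal cost at least $TA+(\kappa-1)s+(j-1)s/m$.

There are no relays after cluster $T$. The rest of the crossing contains $B-T$ full legs, and it contains a hop if $J>j$. The total nominal cost thus exceeds (6) by at least

$$\frac{(j-J)s}m+sI_{\{J>j\}}=\frac sm\big((j-J)\bmod m\big).$$

Passing to true costs proves (iii).

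**Density.** Consider an interval $(x,x+2Q]$ that meets the path. Suppose first that it contains the first or last node of a block. Every relay is more than $2Q$ from such a node, because the first relay is at $2Q+\eta_1$, the last lies before $TQ$, and $B\ge T+2$. The interval meets at most three clusters, one of which is a single node. It therefore contains at most $2m+1$ nodes.

Otherwise the interval lies inside one block. Each of clusters $1,\dots,B-1$ has one lane in each residue class modulo $m$, and the index of that lane never decreases from one cluster to the next. Nodes in the same class are thus at least $Q$ apart. The interval contains at most two nodes from each class and at most one relay. This completes the proof of (i).

### Proof of Theorem 1

Let $0=a_0<a_1<\dots<a_K$ be the successive values of $a$. By Lemma 1, the cost incurred is

$$\gamma H+\sum_{i=0}^{K-1}d(a_i,a_{i+1})+d(a_K,H)=C^*+\sum_{i=0}^{K-1}\operatorname{loss}(a_i,a_{i+1}).\tag{7}$$

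Each iteration advances more than $L-2Q$, so $K\le H/(L-2Q)$. The two windows in line 2 contain at most $2m+1$ nodes together, so $|Y|\le m$.

By Lemma 3(i) and (ii), each loss in the deterministic version is at most $(1-1/m)s$. In the randomized version, the node $z$ of Lemma 3(i) is fixed by the path and the current value of $a$, before $y$ is drawn. By Lemma 3(iii), the conditional expected loss of each iteration is at most $\frac12(1-1/m)s$. Summing proves both bounds.

### Proof of Theorem 2

Equation (7) still holds, and each loss is at most $s$. Fix an optimal policy with $\xi$ stops, so that $C^*\ge\xi s$.

In an iteration starting at $a$, let $o$ be the last optimal stop at or before $a$. The next $\lfloor L/Q\rfloor$ terms of the optimal stop sequence lie in $(a,a+L]$. None is the destination, since $H>a+L$, and all lie in $(a,y]$ by the choice of $y$. These intervals are disjoint for different iterations. Hence $K\le\xi/\lfloor L/Q\rfloor$, and $C-C^*\le Ks\le C^*/\lfloor L/Q\rfloor$.

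### Proof of Theorem 3

Fix $\zeta>0$. Take $\varepsilon$ small enough for Lemma 4 and such that

$$m\kappa\varepsilon\le\zeta,\qquad(B-T)Q-m\varepsilon>L.$$

The second condition is achievable because $(B-T)Q>L$. It ensures that the last node of a block cannot be seen from any node up to the end of its cluster $T$.

Concatenate $N$ blocks of types $J_1,\dots,J_N$. Let the rule's last stop in cluster $T$ of block $n$ be in lane $(\kappa-1)m+j_n$. This stop is determined by decisions made before the last node of that block becomes visible. Thus $j_n$ depends only on $J_1,\dots,J_{n-1}$ and the random bits.

Every stop sequence for the path contains all block boundaries. By Lemmas 1 and 4, the rule's realized cost exceeds $C^*$ by at least

$$\frac sm\sum_{n=1}^N\big((j_n-J_n)\bmod m\big)-2N\zeta.\tag{8}$$

For a deterministic rule, choose $J_n\equiv j_n+1\pmod m$ successively. Then (8) equals $N[(1-1/m)s-2\zeta]$.

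For a randomized rule, draw the types independently and uniformly. Since $J_n$ is independent of $j_n$, each residue in (8) has mean $(m-1)/2$. Some fixed sequence of types therefore gives

$$C-C^*\ge N\big[\tfrac12(1-1/m)s-2\zeta\big].$$

For every sequence of types, Definition 3 and Lemma 4(ii) give

$$NBQ\le H\le N(BQ+\zeta),\qquad C^*\le N\big[BQ\lambda_Q+\kappa s+(1+\gamma)\zeta\big].$$

Choosing $\zeta$ sufficiently small in terms of $\sigma$ proves the stated inequality for every $N$.

### Proof of Theorem 4

We have $BQ\le L+(3m\kappa+1)Q$. For finite $m$ and $L>2Q$, Theorems 1 and 3 give

$$\frac{(1-1/m)s}{L+(3m\kappa+1)Q}\le\Delta_{\rm det}(L,m)\le\frac{(1-1/m)s}{L-2Q}.$$

The additive constant in the definition of $\Delta_{\rm det}$ does not affect the lower bound, because the hard paths are arbitrarily long. Lemma 1 also gives $C^*\ge\lambda^*H$, so the same two theorems yield

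$$\frac{(1-1/m)s}{[L+(3m\kappa+1)Q]\lambda_Q+\kappa s}\le\rho_{\rm det}(L,m)-1\le\frac{(1-1/m)s}{\lambda^*(L-2Q)}.$$

For randomized rules, all four bounds are halved. This proves the asymptotic statements for finite $m$.

For $m=\infty$, the upper bounds still apply. For the lower bounds, use paths of density at most $\lceil\sqrt{L/Q}\rceil$. The relative error is then $O(1/\sqrt L)$.

Finally, let $f(x)=kx$ with $s\ge k\alpha Q$. The function $(s+g(\ell))/\ell$ equals $s/\ell$ for $\ell\le\alpha Q$ and $k+(s-k\alpha Q)/\ell$ for $\ell\ge\alpha Q$. It is nonincreasing, so $\lambda^*=\lambda_Q$.

### Proof of Theorem 5

Rescale distance so that $\alpha Q=1$ and $Q=p+\theta$.

**Upper bound.** Let $G$ be the sum of $g(h)$ over all gaps $h$ between consecutive nodes. Each leg of Heuristic 1 either has length at most 1 or is a single gap. If it makes $\hat\xi$ stops, it therefore pays $\gamma H+G+\hat\xi s$.

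Let $0=o_0<\dots<o_\xi=H$ be an optimal stop sequence. By (1), $C^*\ge\gamma H+G+\xi s$. It suffices to prove that $\hat\xi\le\Phi(\alpha)\xi+1$.

We use the following property. If $t<t'$ are consecutive stops of the heuristic, then every node beyond $t'$ lies beyond $t+1$.

Let group $i$ consist of the heuristic's stops in $[o_i,o_{i+1})$. Put $u_0=0$. For $i\ge1$, put $u_i=(t+1-o_i)^+$, where $t$ is the heuristic's last stop before $o_i$.

Consider a nonempty group $x_1<\dots<x_n$, and set $x_{n+1}=o_{i+1}$. The property gives $x_2>o_i+u_i$ and $x_{l+2}>x_l+1$ for $1\le l<n$. Whenever the indices are at most $n+1$, it follows that

$$x_{2h+1}>o_i+h\quad(h\ge1),\qquad x_{2h+2}>o_i+u_i+h\quad(h\ge0).$$

We also have $x_{n+1}\le o_i+p+\theta$ and $u_{i+1}\ge x_n+1-o_{i+1}$. These inequalities have three consequences:

- $n\le2p+1$, since otherwise $x_{2p+3}>o_i+p+1$;
- if $n=2p+1$, then $u_i<\theta$ and $u_{i+1}>1-\theta$;
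- if $n=2p$, then $u_{i+1}>u_i-\theta$.

Call a group *large* if it has $2p+1$ stops. Suppose that two successive large groups are separated by $r$ groups, all of size $2p$. Then $1-\theta-r\theta<\theta$. Hence $r+2>1/\theta\ge\nu$, and so $r+1\ge\nu$.

Define the excess of a group as its size minus $2p$, and cut the list of groups just before each large group. A piece with no large group has total excess at most 0, and every piece has total excess at most 1. By the preceding paragraph, any piece other than the last that has excess 1 contains at least $\nu$ groups. Thus $\hat\xi-2p\xi\le\xi/\nu+1$, as required.

**Lower bound.** The example refines the alternating pattern familiar from Next Fit in bin packing (Johnson (1974)). Since $1/(\nu+1)<\theta$, we can choose $\omega$ slightly above $1/(\nu+1)$ such that

$$\nu\omega\le1<(\nu+1)\omega,\qquad\big(p(\nu+1)+1\big)\omega\le p+\theta.$$

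Define lists of gaps in units of $\omega$, with exponents denoting repetition:

$$S_1=(1,\nu)^p,\,1;\qquad S_j=(j,\nu+1-j)^{p-1},\,j,\,\nu+2-j\quad(2\le j\le\nu).$$

Form a path by repeating $S_1,S_\nu,S_{\nu-1},\dots,S_2$ a total of $N$ times. If $\nu=1$, repeat $S_1$ alone. The path has $(2p\nu+1)N=\Phi(\alpha)\nu N$ gaps and the following properties.

- Each entry is at most $\nu$, so stopping at every station avoids overcharging.
- Any two consecutive entries, including those in adjacent lists, sum to at least $\nu+1$. A policy that never overcharges must therefore stop at every station.
- Each list sums to $p(\nu+1)+1$, so it fits in one leg. There is thus a policy with $\nu N$ stops.

Take $\gamma=0$ and $f(x)=kx$. The behavior of a cost-blind rule does not depend on $k$. If it overcharges on this path with positive probability, then $C\to\infty$ as $k\to\infty$, while $C^*\le\Phi(\alpha)\nu Ns$. This contradicts its guarantee.

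The rule therefore stops at every station almost surely, and $C\ge\Phi(\alpha)\nu Ns$. On the other hand, $C^*\le\nu N(s+kQ)$. Letting $k\to0$ in the guarantee gives

$$\Phi(\alpha)\nu N\le\rho\nu N+b.$$

Letting $N\to\infty$ proves that $\rho\ge\Phi(\alpha)$.
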